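# The price of positive weights in energy-kernel measure quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability law on $\mathbb R^N$ is approximated by $Q$ Dirac masses in the distance induced by the kernel $|x-y|^r$, $0<r<2$. We ask how much accuracy is lost by requiring positive weights. We prove that the best positive quantizer is within a constant factor of the best signed one, for every law and with exactly the same $Q$, if and only if $N+r<5$. For the energy kernel this means dimension at most three. When $N+r>5$, the worst-case cost of removing $m$ negative weights has exact order $m^{(N+r-5)/(2N-2)}$. At $N+r=5$ it is unbounded and at most logarithmic. If the nodes may be reweighted but not moved, the threshold is $N+r=3$, and we find the exact order for all $N$ and $r$. The upper bounds rest on a truncation theorem for Sobolev functions along finite sets.

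## 1 Introduction

### 1.1 Motivation

Turinici (2022) studies the approximation of a measure by $Q$ weighted Dirac masses, in the distances induced by the Huber-energy kernels
$$h_{r,a}(x,y)=(a^2+|x-y|^2)^{r/2}-a^r .$$
His existence results concern positive weights. In an appendix he asks whether unconstrained optimal weights are automatically positive when the target is positive. He shows that they need not be if the nodes are confined to the support of the target.

The sign of a weight does not tell us whether that weight is useful. We therefore ask: **can a quantizer with negative weights always be replaced by a positive one, with no more nodes and a comparable error?**

For the kernels $h_{r,0}=|x-y|^r$ the answer depends on the dimension. The table gives, for the energy kernel $r=1$, the order of the worst factor by which the error must grow when $m$ negative weights are removed.

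| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\ge5$ |
|---|---|---|---|---|---|
| Same nodes | $1$ | $\log m$ | $m^{1/4}$ | $m^{1/3}$ | $m^{\frac{N-2}{2N-2}}$ |
| Same number of nodes | $1$ | $1$ | $1$ | $(\log m)^{\Theta(1)}$ | $m^{\frac{N-4}{2N-2}}$ |

The target only needs the moment that makes the distance well defined. Section 2.2 gives the upper bounds and Section 2.3 the lower bounds, which are combined in Theorem 7. Section 3 treats optimal quantizers, signed targets and the case $a>0$. The longer proofs are in the appendices.

### 1.2 Relationship with the literature

#### 1.2.1 Positive weights in quantization and quadrature

Huszár and Duvenaud (2012) observed negative optimal weights in kernel quadrature. Karvonen, Kanagawa and Särkkä (2019) review the classical theorem that optimal nodes carry positive weights for totally positive kernels on an interval, and give numerical evidence for multivariate versions. Belhadji, Sharp and Marzouk (2025) also find positive weights numerically after optimizing the nodes.

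Error bounds for positive rules in terms of the spectrum of the kernel are due to Hayakawa, Oberhauser and Lyons (2022) and Hayakawa (2026). Neumayer, Schäfer and Ullrich (2026) show that positive rules obey the same sharp spectral bound as signed ones. For $|x-y|^r$, Colasanto, Focardi, Fornasier and Mattesini (2026) find the decay rate of the equal-weight error for Ahlfors regular targets.

These results control the positive error through a spectrum or a regularity exponent. We compare it directly with the signed error, for each target and each $Q$. To our knowledge this comparison and its critical dimensions are new.

#### 1.2.2 Shape-preserving approximation and truncation

The closest statement in form is one-dimensional. Kopotun and Shadrin (2003) show that free-knot splines can preserve $k$-monotonicity at the cost of constant factors in both the error and the number of knots. Here the number of nodes may not increase at all.

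By duality, our problem concerns positive parts of functions in $H^s$, with $s=(N+r)/2$. Bourdaud and Meyer (1991) and Oswald (1992) proved that $f\mapsto f_+$ is bounded on $H^s$ for $0<s<3/2$. Our bound for $N+r<3$ is essentially a dual form of their theorem. That range excludes the energy kernel in every dimension $N\ge2$.

To go further we use three known ideas. Nonnegativity permits smooth truncation at a higher order (Maz'ya 2011). Variation norms along lines control superposition operators (Bourdaud, Lanza de Cristoforis and Sickel 2006). A small random sample meets every large set in a family of low complexity (Haussler and Welzl 1987).

## 2 The price of positive weights

### 2.1 Notations

Fix $N\ge1$ and $0<r<2$, and put $s=(N+r)/2$. All measures are finite and have a finite absolute moment of order $r/2$. For $\sigma$ of total mass zero, and $\mu,\nu$ of equal mass, set
$$\|\sigma\|_*^2=\frac12\iint\big(|x|^r+|y|^r-|x-y|^r\big)\,\sigma(dx)\,\sigma(dy),\qquad d(\mu,\nu)=\|\mu-\nu\|_* .$$
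This is the distance induced by $h_{r,0}$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $N$, $r$, fixed cutoff functions and any indicated parameters.

A *quantizer* is a finitely supported signed measure of mass one, and its atoms are its *nodes*. We write:

- $e_Q(\mu)$ for the infimum of $d(\mu,\nu)$ over quantizers with at most $Q$ nodes;
- $e_Q^+(\mu)$ for the same infimum over positive quantizers;
- $e^+(\mu;S)$ for the infimum over positive quantizers carried by a finite set $S$.

**Definition 1 (price of positivity).** Let
$$\Pi_1(m)=\sup\frac{e^+(\mu;\operatorname{supp}\nu)}{d(\mu,\nu)},\qquad \Pi_2(m)=\sup\frac{e^+_{\#\operatorname{supp}\nu}(\mu)}{d(\mu,\nu)} .$$
Both suprema run over all probability laws $\mu$ and all quantizers $\nu\ne\mu$ with at most $m$ negative weights. The number of positive weights is unrestricted.

Nearly optimal one-node quantizers of a two-point law show that $1\le\Pi_2(m)\le\Pi_1(m)$. Throughout, $m\ge3$ and $\kappa\in\{1,2\}$, and we put
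$$\Gamma_\kappa(m)=\begin{cases}1,&N+r<2\kappa+1,\\ \log m,&N+r=2\kappa+1,\\ m^{\frac{N+r-2\kappa-1}{2(N-1)}},&N+r>2\kappa+1.\end{cases}$$

Our test functions belong to $\mathcal D=C_c^\infty(\mathbb R^N)+\mathbb R$. We denote by $\|f\|$ the homogeneous $H^s$ seminorm, normalized to be dual to $\|\cdot\|_*$. As recalled in Appendix A,
$$\Big|\int f\,d\sigma\Big|\le\|f\|\,\|\sigma\|_* ,\tag{1}$$
$$e^+(\mu;S)=\sup\Big\{-\int f\,d\mu:\ f\in\mathcal D,\ \|f\|\le1,\ f\ge0\text{ on }S\Big\}.\tag{2}$$

### 2.2 Truncation along a finite set

When $s\ge3/2$, the positive part of $f\in\mathcal D$ can have infinite norm. However, we only need to reproduce $f_+$ on a finite set $Y$, which will be the set of negative nodes.

Let $K\ge2$ be a power of two. The $K$-adic cubes are the sets $K^{-j}(i+[0,1)^N)$, with $j\in\mathbb Z$ and $i\in\mathbb Z^N$. A cube $P$ has side $\ell_P$ and center $x_P$, and $tP$ is the closed concentric cube of side $t\ell_P$. For $f\in\mathcal D$, let $\mathcal F$ be the family of $K$-adic cubes $P$ such that $P$ meets $Y$ and $f$ has a zero in $3P$. Put
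$$M(P)=\ell_P^{-r}\sup_{3P}f^2,\qquad \Sigma(f)=\sum_{P\in\mathcal F}M(P).$$

**Lemma 2.** *For every $f\in\mathcal D$ there is $g\in\mathcal D$ with*
$$0\le g\le f_+\ \text{ on }\mathbb R^N,\qquad g=f_+\ \text{ on }Y,\qquad \|g\|^2\le C\|f\|^2+C_K\Sigma(f).$$

*Proof.* This is proved in Appendix B.1. ∎

**Lemma 3.** *Let $\#Y\le m$ and $0<\beta\le1$.*

1. *For $K=2$ and every $f\in\mathcal D$, we have $\Sigma(f)\le C\,\Gamma_1(m)^2\|f\|^2$.*
2. *There are $K=K(N,r,\beta)$ and a set $T$ with $\#T\le\beta\,\#Y$ such that $\Sigma(f)\le C_\beta\,\Gamma_2(m)^2\|f\|^2$ for every $f\in\mathcal D$ that is nonnegative on $T$.*

*Proof.* This is proved in Appendices B.2–B.4. ∎

Informally, a hypersurface meets about $t^{1-N}$ cubes of side $t$. If $f$ vanishes to order $\kappa$ on it, each cube contributes $t^{2\kappa-r}$. The total is summable over small scales exactly when $N+r<2\kappa+1$. The set $T$ prevents $f$ from crossing zero transversally near most points of $Y$, which raises $\kappa$ from $1$ to $2$.

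**Proposition 4 (removal of negative weights).** *Let $\nu$ be a quantizer with set of positive nodes $S$ and set of negative nodes $Y$, where $\#Y\le m$. Let $0<\beta\le1$. There is a set $T$, depending on $\nu$ only through $Y$, such that $\#T\le\beta\,\#Y$ and, for every probability law $\mu$,*
$$e^+(\mu;S)\le C\,\Gamma_1(m)\,d(\mu,\nu),\qquad e^+(\mu;S\cup T)\le C_\beta\,\Gamma_2(m)\,d(\mu,\nu).$$

*Proof.* Take $T$ from Lemma 3. Let $\|f\|\le1$ and $f\ge0$ on $S\cup T$, and take $g$ from Lemma 2. Then $g-f\le0$ on $S$ and $g-f\ge0$ on $Y$, so $\int(g-f)\,d\nu\le0$. Since $g\ge0$ and $\mu\ge0$,
$$-\int f\,d\mu\le\int(g-f)\,d\mu\le\int(g-f)\,d(\mu-\nu)\le C_\beta\,\Gamma_2(m)\,d(\mu,\nu).$$
Now (2) gives the second bound. The first follows in the same way from item 1 of Lemma 3. ∎

Thus the positive nodes stay in place, and the negative ones are replaced by an arbitrarily small proportion of new nodes, chosen without looking at the target. The new weights solve a convex quadratic program.

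### 2.3 Targets that need negative weights

Let $N\ge2$ and write $x=(y,z)\in\mathbb R^{N-1}\times\mathbb R$. Fix a smooth probability density $\rho$ with compact support in $(0,1)^{N-1}$. For $0<\varepsilon\le L\le1$, define a measure $w$ and a polynomial $p$ on $\mathbb R$ by
$$\begin{aligned}\kappa=1:&\quad w=\varepsilon^{-1}(\delta_{-\varepsilon}-\delta_0),&&p(z)=z,\\ \kappa=2:&\quad w=\varepsilon^{-2}\big(\delta_0-\tfrac12\delta_{\varepsilon}-\tfrac12\delta_{-\varepsilon}\big),&&p(z)=z^2-\varepsilon^2.\end{aligned}\tag{3}$$
In the Jordan decomposition $w=w^+-w^-$, the measure $w^-$ is carried by the zeros of $p$, and $\int p\,dw^+=-1$.

Let $v$ be the signed measure on $\{L,2L,\dots,(N+1)L\}$ that has the same moments of orders $0,\dots,N$ as $w$. Let
$$\rho_L=L^{N-1}\sum_{j\in\mathbb Z^{N-1}}\rho(Lj)\,\delta_{Lj}.$$
Then $\rho_L\otimes v$ has mass zero and at most $(N+1)L^{1-N}$ atoms.

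**Lemma 5.** *For all $N\ge2$ and $0<r<2$,*
$$\|\rho\otimes w-\rho_L\otimes v\|_*^2\le C\int_{1/L}^\infty\min(\zeta,1/\varepsilon)^{2\kappa}\,\zeta^{-N-r}\,d\zeta .$$

*Proof.* This is proved in Appendix B.5. ∎

For $\kappa=2$, our target is the layer $\rho\otimes w^+$ placed between two walls of heavy atoms at $z=\pm\varepsilon$. These atoms use up all but $m$ nodes. Relative to the walls, the layer has a negative second moment in $z$, which signed weights reproduce on the coarse grid of Lemma 5. Positive weights can only produce it from inside the slab, where $m$ nodes are too few. This leads to the following bounds.

**Proposition 6 (lower bounds).** *If $(\kappa,N,r)\ne(2,4,1)$, then $\Pi_\kappa(m)\ge c\,\Gamma_\kappa(m)$. If $(N,r)=(4,1)$, then $\Pi_2(m)\ge c\sqrt{\log m/\log\log m}$.*

*Proof.* This is proved in Appendix B.6. ∎

### 2.4 The critical dimensions

**Theorem 7.** *For $N\ge1$, $0<r<2$ and $\kappa\in\{1,2\}$ with $(\kappa,N,r)\ne(2,4,1)$,*
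$$\Pi_\kappa(m)\asymp\Gamma_\kappa(m)\qquad(m\ge3).$$
*In the remaining case,*
$$c\sqrt{\frac{\log m}{\log\log m}}\le\Pi_2(m)\le C\log m .$$
*In particular, $\Pi_1$ is bounded if and only if $N+r<3$, and $\Pi_2$ is bounded if and only if $N+r<5$.*

*Proof.* Combine Proposition 4, with $\beta=1$, and Proposition 6. ∎

## 3 Further theoretical results

### 3.1 Optimal errors and signed targets

**Corollary 8.** *A constant $C$ with $e_Q^+(\mu)\le C\,e_Q(\mu)$ for all probability laws $\mu$ and all $Q$ exists if and only if $N+r<5$. In that case, for every signed measure $\eta$ of mass one,*
$$e_Q^+(\eta)\asymp e_Q(\eta)+\inf_{\mu\text{ probability}}d(\eta,\mu).$$

*Proof.* The first assertion restates the criterion for $\Pi_2$ to be bounded. For the second, each term on the right is at most $e_Q^+(\eta)$. Conversely, $e_Q$ and $e_Q^+$ are $1$-Lipschitz for $d$. Hence $e_Q^+(\eta)\le Ce_Q(\eta)+(C+1)\,d(\eta,\mu)$ for every law $\mu$. ∎

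### 3.2 Huber-energy kernels

The next statement answers Turinici's positivity question negatively, with free nodes, when $N+r\ge5$. Even approximately optimal quantizers may need negative weights.

**Corollary 9.** *Let $N+r\ge5$, $a\ge0$ and $A>1$, and compute errors with the kernel $h_{r,a}$. There are an integer $Q$ and a law $\mu$ with a smooth, everywhere positive density such that $e_Q^+(\mu)>A\,e_Q(\mu)$.*

*Proof.* For $a=0$, Appendix B.6 gives a compactly supported $\mu$ and a $Q$-node quantizer $\nu$ with $e_Q^+(\mu)>A\,d(\mu,\nu)$.

Since $0\le h_{r,0}-h_{r,a}\le a^r$, changing the kernel changes the squared norm of a measure $\sigma$ of mass zero by at most $a^r\,TV(\sigma)^2/2$, where $TV$ denotes total variation. Dilation by $t$ multiplies $d^2$ by $t^r$ and preserves $TV$. A difference of two laws has $TV\le2$. So for large $t$ the dilated pair satisfies the same strict inequality for $h_{r,a}$.

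Finally, convolution with a sufficiently narrow Gaussian moves $\mu$ by an arbitrarily small distance. ∎

## 4 Conclusions

For the kernels $|x-y|^r$, negative weights improve quantization by at most a constant factor exactly when $N+r<5$. With fixed nodes the condition is $N+r<3$, so the freedom to move nodes is worth two dimensions. We have not determined the exact order of $\Pi_2$ in the single case $(N,r)=(4,1)$. Our upper bounds concern $a=0$ only, and their constants have not been optimized.

## References

Belhadji, A., D. Sharp, and Y. Marzouk (2025). Weighted quantization using MMD: From mean field to mean shift via gradient flows. arXiv:2502.10600.

Bourdaud, G., M. Lanza de Cristoforis, and W. Sickel (2006). Superposition operators and functions of bounded $p$-variation. *Rev. Mat. Iberoam.* 22, 455–487.

Bourdaud, G. and Y. Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 351–360.

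Colasanto, F., M. Focardi, M. Fornasier, and F. Mattesini (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

Haussler, D. and E. Welzl (1987). $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 127–151.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Hayakawa, S., H. Oberhauser, and T. Lyons (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*. arXiv:2107.09597.

Huszár, F. and D. Duvenaud (2012). Optimally-weighted herding is Bayesian quadrature. arXiv:1204.1664.

Karvonen, T., M. Kanagawa, and S. Särkkä (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29, 1317–1333.

Kopotun, K. and A. Shadrin (2003). On $k$-monotone approximation by free knot splines. *SIAM J. Math. Anal.* 34, 901–924.

Maz'ya, V. (2011). *Sobolev Spaces* (2nd ed.). Springer.

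Neumayer, S., M. Schäfer, and T. Ullrich (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Oswald, P. (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 57–66.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Székely, G. J. and M. L. Rizzo (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143, 1249–1272.

Turinici, G. (2022). Huber-energy measure quantization. arXiv:2212.08162.

## A Appendix: Sobolev description of the distance

This appendix collects standard facts. The function $|x|^r$ is a constant multiple of $\int(1-\cos x\cdot\xi)|\xi|^{-2s}d\xi$. Hence (Székely and Rizzo 2013)
$$\|\sigma\|_*^2=c_{N,r}\int|\hat\sigma(\xi)|^2|\xi|^{-2s}d\xi .$$
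For $f\in C_c^\infty$ and a constant $b$, set
$$\|f+b\|^2=(2\pi)^{-2N}c_{N,r}^{-1}\int|\hat f(\xi)|^2|\xi|^{2s}d\xi .$$
Parseval's formula gives (1).

In a real Hilbert space, the distance from $0$ to a compact convex set $\mathcal C$ is $\sup_{\|u\|\le1}\min_{\sigma\in\mathcal C}\langle u,\sigma\rangle$. The functions $|\xi|^s\hat f$ are dense among the Hermitian-symmetric elements of $L^2$. Therefore
$$e^+(\mu;S)=\sup_{f\in\mathcal D,\ \|f\|\le1}\Big(\min_Sf-\int f\,d\mu\Big).$$
Subtracting a constant from $f$ gives (2).

We will use the identities
$$\|f(\cdot/t)\|^2=t^{-r}\|f\|^2,\qquad \|\delta_x-\delta_y\|_*=|x-y|^{r/2}.\tag{4}$$

For a cube $U$, or for $U=\mathbb R^N$, let $[f]_U^2=\sum_{|\alpha|=s}\int_U|\partial^\alpha f|^2$ if $s$ is an integer. Otherwise let
$$[f]_U^2=\sum_{|\alpha|=\lfloor s\rfloor}\iint_{U\times U}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{|x-y|^{N+2(s-\lfloor s\rfloor)}}\,dx\,dy .$$
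Then $[f]_{\mathbb R^N}\asymp\|f\|$. If finitely many $g_i\in C_c^\infty$ have supports with bounded overlap, the Cauchy–Schwarz inequality under the integral gives
$$\Big\|\sum_ig_i\Big\|^2\le C\sum_i\|g_i\|^2 .\tag{5}$$
If $\theta$ is supported in $\frac{15}{16}U$ and $|\partial^\alpha\theta|\le C_\alpha\ell_U^{-|\alpha|}$ for all $\alpha$, then
$$\|\theta f\|^2\le C\Big([f]_U^2+\ell_U^{-r}\sup_Uf^2\Big).\tag{6}$$
On the unit cube this follows from the boundedness of multiplication by $\theta$ from $H^s(U)$ to $H^s(\mathbb R^N)$. The general case follows by scaling.

## B Proofs

### B.1 Proof of Lemma 2

If $f>0$ everywhere, take $g=f$. Otherwise take a Whitney decomposition of $\Omega=\{f>0\}$ (Stein 1970, Chapter VI). It consists of cubes $W$ with disjoint interiors such that
$$\operatorname{diam}W\le\operatorname{dist}(W,\Omega^c)\le4\operatorname{diam}W .$$
The cubes $\frac65W$ lie in $\Omega$ and have bounded overlap. There is a partition of unity $\theta_W\ge0$ on $\Omega$ with $\operatorname{supp}\theta_W\subset\frac98W$ and $|\partial^\alpha\theta_W|\le C_\alpha\ell_W^{-|\alpha|}$.

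Let $\mathcal W$ be the finite family of those $W$ for which $\frac98W$ meets $Y$, and let $g=\sum_{W\in\mathcal W}\theta_Wf$. Then $0\le g\le f_+$, and $g=f_+$ on $Y$. By (5), (6) and bounded overlap,
$$\|g\|^2\le C\|f\|^2+C\sum_{W\in\mathcal W}\ell_W^{-r}\sup_{\frac65W}f^2 .$$

For $W\in\mathcal W$, choose $y\in Y\cap\frac98W$ and the $K$-adic cube $P\ni y$ with
$$6\operatorname{diam}W\le\ell_P<6K\operatorname{diam}W .$$
Then $3P$ contains $\frac65W$. It also contains a point of $\Omega^c$ nearest to $y$, which is a zero of $f$. So $P\in\mathcal F$, and the term of $W$ is at most $C_KM(P)$. By comparing volumes, each $P$ is chosen by at most $C_K$ cubes $W$. ∎

### B.2 Two estimates over dyadic cubes

Fix $\kappa$ and $f\in\mathcal D$. Write $f=f(\infty)+\sum_{i\in\mathbb Z}f_i$, where $f_i$ has its frequencies in $2^{i-1}<|\xi|\le2^i$. The series converges uniformly with all its derivatives. Put $c_i=\|f_i\|$, defined by the same Fourier integral, so that $\sum c_i^2=\|f\|^2$.

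Let $|D^nu|$ be the largest absolute value of a partial derivative of $u$ of order $n$. The Sobolev embedding on each dyadic cube $U$ of side $2^{-i}$, followed by Plancherel's theorem, gives
$$\sum_{\ell_U=2^{-i}}\sup_U|D^nf_i|^2\le C_n\,2^{i(2n-r)}c_i^2 .\tag{7}$$

Let $F_j=f(\infty)+\sum_{i\le j}f_i$. Its derivatives of positive order vanish at infinity. For a dyadic cube $P$ of side $2^{-j}$, put $P^*=4NP$ and
$$a_n(P)=\ell_P^n\,|D^nF_j(x_P)|,\qquad b(P)=\sup_{P^*}|f-F_j|+\ell_P^{\kappa+1}\sup_{P^*}|D^{\kappa+1}F_j| .$$
Let $q_P$ be the Taylor polynomial of degree $\kappa$ of $F_j$ at $x_P$. For a constant $C_1=C_1(N)$,
$$|f-q_P|\le C_1b(P)\quad\text{on }P^*.\tag{8}$$

**Lemma 10.** *Let $\mathcal G$ be a family of dyadic cubes with at most $m$ cubes of each side length. Then*
$$\sum_{P\in\mathcal G}\ell_P^{-r}b(P)^2\le C\,\Gamma_\kappa(m)^2\|f\|^2.\tag{9}$$
*If moreover $a_{\kappa-1}(P)\le\Lambda a_\kappa(P)$ for all $P\in\mathcal G$, where $\Lambda\ge1$, then*
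$$\sum_{P\in\mathcal G}\ell_P^{-r}a_\kappa(P)^2\le C_\Lambda\,\Gamma_\kappa(m)^2\|f\|^2.\tag{10}$$

*Proof.* For $t\in\mathbb Z$ put
$$\gamma_t=2^{tr/2}\quad(t<0),\qquad \gamma_t=2^{-t(\kappa-r/2)}\min\big(m,2^{t(N-1)}\big)^{1/2}\quad(t\ge0).$$
Since $0<r<2\kappa$, summing geometric series gives $\sum_t\gamma_t\le C\Gamma_\kappa(m)$. Let $\mathcal G_j$ consist of the cubes of $\mathcal G$ of side $\ell=2^{-j}$. By Young's inequality, it suffices to show that the contribution of $\mathcal G_j$ to either sum is at most a constant times
$$\Big(\sum_i\gamma_{j-i}\,c_i\Big)^2.\tag{11}$$
Write $t=j-i$.

**Estimate (9).** If $t<0$, a dyadic cube $U$ of side $2^{-i}$ meets boundedly many $P^*$ with $P\in\mathcal G_j$. So (7) gives
$$\sum_{P\in\mathcal G_j}\ell^{-r}\sup_{P^*}f_i^2\le C\,2^{tr}c_i^2=C\gamma_t^2c_i^2 .$$
If $t\ge0$, then $U$ meets at most $C\min(m,2^{tN})$ of them, and
$$\sum_{P\in\mathcal G_j}\ell^{2\kappa+2-r}\sup_{P^*}|D^{\kappa+1}f_i|^2\le C\min(m,2^{tN})\,2^{-t(2\kappa+2-r)}c_i^2\le C\gamma_t^2c_i^2 .$$
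Minkowski's inequality gives (11).

**Estimate (10).** Discard the cubes with $a_\kappa(P)=0$. After splitting $\mathcal G_j$ into $C_\Lambda$ subfamilies, we may assume that distinct centers are at least $4\Lambda\ell$ apart, and that the same derivative $H=\partial^\alpha F_j$ realizes $|D^\kappa F_j|$ at every center. Write $H=\partial_eu$, where $e$ is a coordinate direction and $u$ is a derivative of $F_j$ of order $\kappa-1$. By hypothesis, $|u(x_P)|\le\Lambda\ell\,|H(x_P)|$.

Let $x_1,\dots,x_n$ be the centers on one line of direction $e$, in increasing order. For $k<n$, the mean value theorem gives $\xi_k$ strictly between $x_k$ and $x_{k+1}$ with
$$|H(\xi_k)|\le\tfrac14\big(|H(x_k)|+|H(x_{k+1})|\big).$$
Since $H$ vanishes at infinity, there is also $\xi_n$ beyond $x_n$ with $|H(\xi_n)|\le\frac14|H(x_n)|$. The vector $(H(\xi_k))_k$ therefore has at most half the Euclidean norm of $(H(x_k))_k$. Hence
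$$\sum_kH(x_k)^2\le4\sum_k|H(x_k)-H(\xi_k)|^2 .$$
Doing this on every line produces a family $\mathcal I$ of disjoint segments such that
$$\sum_P|D^\kappa F_j(x_P)|^2\le4\sum_{I\in\mathcal I}|\Delta_IH|^2,\tag{12}$$
where $\Delta_I$ denotes the increment along $I$.

Now $H=\sum_{i\le j}\partial^\alpha f_i$. A dyadic cube $U$ of side $2^{-i}$ meets at most $\min(m,2^{t(N-1)})$ of our lines. On each line, the segments contained in $U$ contribute at most $2^{-2i}\sup_U|D^{\kappa+1}f_i|^2$ to $\sum_I|\Delta_I\partial^\alpha f_i|^2$. For a segment contained in no such cube, we bound the increment by the values at its endpoints. On each line, at most two of these endpoints lie in a given $U$. Thus (7) gives
$$\ell^{2\kappa-r}\sum_{I\in\mathcal I}|\Delta_I\partial^\alpha f_i|^2\le C\min\big(m,2^{t(N-1)}\big)\,2^{-t(2\kappa-r)}c_i^2=C\gamma_t^2c_i^2 .$$
Together with (12) and Minkowski's inequality, this proves (11). ∎

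### B.3 Choice of the new nodes

Call a $K$-adic cube *occupied* if it meets $Y$. The *test points* of a cube $P$ are the $2N$ points $x_P\pm2N\ell_Pe$, where $e$ runs over the coordinate vectors. If $P'$ is a child of $P$, its test points lie in $(P')^*\subset P^*$.

**Lemma 11.** *There are a set $T$ with $\#T\le\beta\,\#Y$ and a number $B\le C\beta^{-1}\log K$ with the following property. If $P$ is occupied and a polynomial $q$ of degree at most two is nonnegative on $T\cap P^*$, then at most $B$ occupied children of $P$ have a test point where $q<0$.*

*Proof.* We use the $\varepsilon$-net argument of Haussler and Welzl. Put
$$D=\binom{N+2}{2},\qquad B=\frac{8N}{\beta}\big(1+D\log(4NK^N+1)\big).$$
Let $P$ have $n=n_P$ occupied children. Let $V(q)$ be the set of those that have a test point where $q<0$. Any $k$ linear forms on $\mathbb R^D$ have at most $(2k+1)^D$ sign patterns. Since there are at most $2NK^N$ test points, there are at most $(4NK^N+1)^D$ distinct sets $V(q)$.

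If $n\le B$, select no child. Otherwise draw $\lfloor\beta(n-1)/(2N)\rfloor\ge\beta n/(8N)$ occupied children, independently and uniformly. A given set of more than $B$ occupied children is missed with probability at most $e^{-\beta B/(8N)}$. By the union bound, some selection meets every $V(q)$ with more than $B$ elements.

Fix such a selection for each $P$, and let $T$ consist of the test points of all selected children. The stated property follows. Moreover $\#T\le\beta\sum_P(n_P-1)$, where $P$ runs over the occupied cubes. The sum over one generation is the increase in the number of occupied cubes from that generation to the next. The total is therefore at most $\#Y$. ∎

### B.4 Proof of Lemma 3

The family $\mathcal F$ has at most $m$ cubes of each side length, and it contains the parent of each of its members. Since $f$ is bounded and Lipschitz, $M(P)\le C_f\min(\ell_P^{-r},\ell_P^{2-r})$ on $\mathcal F$. Hence $\Sigma(f)<\infty$.

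**Item 1.** Take $\kappa=1$ and $P\in\mathcal F$. Evaluating (8) at a zero of $f$ in $3P$ gives $a_0\le C(a_1+b)$, and then $\sup_{3P}|f|\le C(a_1+b)$.

If $a_1\le b$, then $M(P)\le C\ell_P^{-r}b^2$. Otherwise $a_0\le Ca_1$ and $M(P)\le C\ell_P^{-r}a_1^2$. Sum over the first class of cubes with (9) and over the second with (10).

**Item 2.** Take $\kappa=2$, take $T$ from Lemma 11, and let $f\ge0$ on $T$. For $P\in\mathcal F$ put $q=q_P+C_1b(P)$. By (8),
$$f\le q\le f+2C_1b(P)\quad\text{on }P^*.\tag{13}$$
In particular $q\ge0$ on $T\cap P^*$. Call a child $P'\in\mathcal F$ of $P$ *exceptional* if $q<0$ at one of its test points. By Lemma 11, $P$ has at most $B$ exceptional children.

*Exceptional children.* By equivalence of norms on quadratic polynomials, the oscillation of $q$ on $3P'$ is at most $CK^{-1}\sup_{3P}|q|$. Since $f$ has a zero in $3P'$, (13) yields
$$\sup_{3P'}|f|\le CK^{-1}\sup_{3P}|f|+Cb(P).$$
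Thus, with $C_2$ independent of $K$,
$$M(P')\le C_2K^{r-2}M(P)+C_K\,\ell_P^{-r}b(P)^2.\tag{14}$$

*Other children in $\mathcal F$.* Put $\bar b=b(P)+b(P')$, and let $x_0\in3P'$ be a zero of $f$. By (13), $f\ge-2C_1b(P)$ at every test point $x$ of $P'$. By (8) for $P'$,
$$q_{P'}(x)-q_{P'}(x_0)\ge-C\bar b .$$
At one test point, the linear term of $q_{P'}$ equals $-2Na_1(P')$. At $x_0$ its absolute value is at most $\frac32Na_1(P')$. The quadratic term is bounded by $Ca_2(P')$ at both points. Hence
$$a_1(P')\le C\big(a_2(P')+\bar b\big),\qquad \sup_{3P'}|f|\le C\big(a_2(P')+\bar b\big),$$
where the second bound uses (8) and $f(x_0)=0$ again.

If $a_2(P')\le\bar b$, then $M(P')\le C\ell_{P'}^{-r}\bar b^2$. Otherwise $a_1(P')\le Ca_2(P')$ and $M(P')\le C\ell_{P'}^{-r}a_2(P')^2$, so (10) applies to these cubes.

*Summation.* Every member of $\mathcal F$ is a child of exactly one member, and every cube has $K^N$ children. Lemma 10 and (14) give
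$$\Sigma(f)\le C_2BK^{r-2}\,\Sigma(f)+C_K\,\Gamma_2(m)^2\|f\|^2 .$$
Since $B\le C\beta^{-1}\log K$ and $r<2$, we can fix $K=K(N,r,\beta)$ with $C_2BK^{r-2}\le\frac12$. As $\Sigma(f)$ is finite, the result follows. ∎

### B.5 Proof of Lemma 5

The moments of $w$ of order less than $\kappa$ vanish. Its absolute moment of order $n\ge\kappa$ is $\varepsilon^{n-\kappa}\le L^{n-\kappa}$. Inverting a fixed Vandermonde matrix gives $TV(v)\le CL^{-\kappa}$. By Taylor's formula,
$$|\hat w(\zeta)|\le C\min(|\zeta|,1/\varepsilon)^\kappa,\qquad |\hat v(\zeta)|\le C\min(|\zeta|,1/L)^\kappa,$$
$$|\hat w(\zeta)-\hat v(\zeta)|\le CL^{-\kappa}|L\zeta|^{N+1}.$$

Let $E$ be the integral in the statement, and note that $E\ge cL^{2s-2\kappa-1}$. Write $\xi=(\eta,\zeta)$. Using $|\xi|\ge|\zeta|$ and splitting at $|\zeta|=1/L$, we get
$$\|\rho\otimes(w-v)\|_*^2\le C\int|\hat w-\hat v|^2|\zeta|^{-2s}d\zeta\le CL^{2s-2\kappa-1}+CE\le CE .$$

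It remains to estimate $(\rho_L-\rho)\otimes v$. By Poisson summation,
$$G(\eta):=\hat\rho_L(\eta)-\hat\rho(\eta)=\sum_{j\ne0}\hat\rho(\eta-2\pi j/L).$$
Consider the cells $Z_j=2\pi j/L+[-\pi/L,\pi/L]^{N-1}$. Parseval's identities for $\hat\rho_L$ and $\hat\rho$ give $\int_{Z_j}|G|^2\le C$. For $\eta\in Z_j$ with $j\ne0$,
$$\int|\hat v(\zeta)|^2|\xi|^{-2s}d\zeta\le CL^{-2\kappa}(|j|/L)^{1-2s}.$$
Since $2s-1>N-1$, these cells together contribute at most $CL^{2s-2\kappa-1}$.

On $Z_0$, the rapid decay of $\hat\rho$ gives $|G|\le CL^N$. This cell contributes at most
$$CL^{2N}\int_{\mathbb R^N}\min(|\xi|,1/L)^{2\kappa}|\xi|^{-2s}d\xi\le CL^{2N+r-2\kappa}\le CL^{2s-2\kappa-1}.\qquad∎$$

### B.6 Proof of Proposition 6

Since $\Pi_\kappa\ge1$, we may assume that $N+r\ge2\kappa+1$ and that $m$ is large. The ratios in Definition 1 are homogeneous, so we may work with measures of any common positive mass.

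**Step 1: the measures.** In the notation of Section 2.3, set
$$\lambda=\rho\otimes w^+,\qquad \tau=\tilde\rho\otimes w^-+\rho_L\otimes v,\tag{15}$$
where $\tilde\rho$ is a finitely supported probability law. The measures $\lambda$ and $\tau$ have equal mass, and $\tau$ has at most $(N+1)L^{1-N}$ negative atoms. Also
$$\lambda-\tau=(\rho\otimes w-\rho_L\otimes v)+(\rho-\tilde\rho)\otimes w^- .$$
By (4), rounding $\rho$ to a fine enough grid makes the last term as small as we wish. We always choose $\tilde\rho$ so that this term is negligible in the bounds below. When $N+r>2\kappa+1$, Lemma 5 then gives
$$\|\lambda-\tau\|_*\le CL^{(N+r-2\kappa-1)/2}\le\frac C{\Gamma_\kappa(m)}\qquad\text{for }L=\Big(\frac{N+1}m\Big)^{\frac1{N-1}}.\tag{16}$$

**Step 2: the test functions.** Fix nonnegative $\chi\in C_c^\infty(\mathbb R^{N-1})$ and $\psi\in C_c^\infty(\mathbb R)$, equal to $1$ on $[0,1]^{N-1}$ and on $[-3,3]$ respectively. With $p$ as in (3), put
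$$\phi_J(y,z)=\chi(y)\,p(z)\sum_{j=0}^J\psi(2^jz).$$
We claim that
$$\|\phi_J\|^2\le C(J+1)\tag{17}$$
if $J=0$, or if $N+r=2\kappa+1$ and $\varepsilon\le2^{-J}$. (For $\kappa=1$, $\phi_J$ does not depend on $\varepsilon$.)

The case $J=0$ is clear. In the other case, $p(z)\psi(2^jz)=2^{-j\kappa}\psi_j(2^jz)$, where the $\psi_j$ lie in a fixed bounded subset of $C_c^\infty$. The Fourier transform of the sum of these functions is therefore bounded by
$$C\sum_{j=0}^J2^{-j(\kappa+1)}(1+2^{-j}|\zeta|)^{-\kappa-2}\le C(1+|\zeta|)^{-\kappa-1}(1+2^{-J}|\zeta|)^{-1}.$$
Since $|\xi|\le(1+|\eta|)(1+|\zeta|)$ and $2s=2\kappa+1$,
$$\|\phi_J\|^2\le C\int(1+|\zeta|)^{-1}(1+2^{-J}|\zeta|)^{-2}d\zeta\le C(J+1).$$

**Step 3: fixed nodes ($\kappa=1$).** Here $\tau$ is carried by $\{z\ge0\}$, where $\phi_J\ge0$.

If $N+r>3$, take $\varepsilon=L$ with $L$ as in (16). Since $\int\phi_0\,d\lambda=-1$, every positive measure of the same mass on $\operatorname{supp}\tau$ is at distance at least $c$ from $\lambda$. With (16), this gives $\Pi_1(m)\ge c\,\Gamma_1(m)$.

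If $N+r=3$, then $(N,r)=(2,1)$. Let $J=\lfloor\log_2(m/6)\rfloor$. Let $\lambda$ and $\tau$ now be the sums of the measures (15) over $\varepsilon=L=2^{-j}$, $1\le j\le J$. Then $\tau$ has at most $m$ negative atoms.

Denote by $\sigma_j$ the measure estimated in Lemma 5 at scale $2^{-j}$. It does not depend on the exponent of the kernel. By that lemma, its squared norm for an exponent $r'\in\{\frac12,\frac32\}$ is at most $C2^{-j(r'-1)}$. For $i\le j$, apply Cauchy–Schwarz in the Fourier integral, using $r'=\frac12$ for $\sigma_i$ and $r'=\frac32$ for $\sigma_j$. This gives $|\langle\sigma_i,\sigma_j\rangle_*|\le C2^{-(j-i)/4}$, and hence
$$\|\lambda-\tau\|_*\le C\sqrt J .$$
On the other hand,
$$\int\phi_J\,d\lambda=-\sum_{j=1}^J\sum_{i=0}^J\psi(-2^{i-j})\le-\frac{J^2}2 .$$
By (1) and (17), every positive competitor on $\operatorname{supp}\tau$ has error at least $cJ^{3/2}$. Thus $\Pi_1(m)\ge cJ\ge c\log m$.

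**Step 4: free nodes ($\kappa=2$).** Take $L$ as in (16). Let $n$ be the least positive integer with $mn2^{-n(4-r)}\le1$, and put $\varepsilon=2^{-n}$. Then $n\asymp\log m$. Since $N-1\ge4-r$,
$$m\varepsilon^{N-1}\le m\varepsilon^{4-r}\le1/n,\tag{18}$$
and in particular $\varepsilon\le L$. Set $J=0$ if $N+r>5$, and $J=n$ if $N+r=5$.

Let $S=\operatorname{supp}(\tilde\rho\otimes w^-)$, a finite subset of $\{z=\pm\varepsilon\}$. For $R>0$ put
$$\mu_R=\lambda+R\sum_{x\in S}\delta_x,\qquad \nu_R=\tau+R\sum_{x\in S}\delta_x .$$
The measure $\nu_R$ has at most $\#S+m$ atoms, of which at most $m$ are negative, and $\mu_R-\nu_R=\lambda-\tau$.

We claim that, for large $R$, every positive $\nu'$ with the same mass as $\mu_R$ and at most $\#S+m$ atoms satisfies
$$d(\mu_R,\nu')\ge c\sqrt{J+1}.\tag{19}$$
We may assume that $d(\mu_R,\nu')\le\sqrt{J+1}$. Below, $O(\cdot)$ refers to $R\to\infty$ with $m$ and $S$ fixed, uniformly in $\nu'$.

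*All but $m$ atoms of $\nu'$ are close to $S$.* Suppose a ball of radius $t$ centered at a point of $S$ contains no atom of $\nu'$. Testing with a nonnegative bump supported in this ball gives $R\le C\sqrt{J+1}\,t^{-r/2}$, by (1) and (4). So to each point of $S$ we can assign an atom of $\nu'$ at distance $O(R^{-2/r})$. For large $R$ these atoms are distinct, and at most $m$ atoms remain unassigned. Let $X$ be the set of unassigned atoms in the slab $\{|z|<\varepsilon\}$.

*A test function vanishing on $X$.* Fix $\theta\ge0$ in $C_c^\infty((-1,1)^N)$ with $\sum_{j\in\mathbb Z^N}\theta(\cdot-j)=1$, and put $\theta_j(x)=\theta(x/\varepsilon-j)$. Let $I$ be the set of indices $j$ such that $\theta_j$ is nonzero at some point of $X$. Then $\#I\le2^Nm$. Define
$$\phi=\phi_J\Big(1-\sum_{j\in I}\theta_j\Big).$$
This function vanishes on $S\cup X$ and is nonnegative outside the slab.

For $j\in I$, the support of $\theta_j$ lies in $\{|z|\le3\varepsilon\}$, where $\phi_J=(J+1)\chi(y)(z^2-\varepsilon^2)$. By scaling, $\|\theta_j\phi_J\|^2\le C(J+1)^2\varepsilon^{4-r}$. Then (5), (17) and (18) give
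$$\|\phi\|^2\le C(J+1)+Cm(J+1)^2\varepsilon^{4-r}\le C(J+1).$$
Since $\rho$ is bounded, (18) also gives, for large $m$,
$$\int\phi\,d\mu_R=\int\phi\,d\lambda\le-(J+1)\big(1-Cm\varepsilon^{N-1}\big)\le-\frac{J+1}2 .$$

The Lipschitz constant of $\phi$ is $O(1)$, the mass of $\nu'$ is $O(R)$, and $\phi\ge0$ at every unassigned atom. Therefore $\int\phi\,d\nu'\ge-O(R^{1-2/r})$. This lower bound tends to zero because $r<2$. Applying (1) to $\phi$ proves (19).

*Conclusion.* If $N+r>5$, then (16) and (19) give $\Pi_2(m)\ge c\,\Gamma_2(m)$.

If $N+r=5$, then $(N,r)=(4,1)$, and the minimality of $n$ gives $(L/\varepsilon)^3\le Cn$. Lemma 5 yields
$$\|\lambda-\tau\|_*^2\le C\big(1+\log(L/\varepsilon)\big)\le C\log n .$$
Together with (19), this gives
$$\Pi_2(m)\ge c\sqrt{\frac n{\log n}}\ge c\sqrt{\frac{\log m}{\log\log m}} .\qquad∎$$
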